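# Regularized proximal SR1 methods from an arbitrary initial metric: optimal number of uphill steps and condition-number-free super-linear rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Explicit super-linear rates for symmetric rank-1 (SR1) methods start from a metric that dominates the Hessian, usually $G_0=LI$. We study the cubic regularized proximal SR1 method started from an arbitrary symmetric matrix, without assuming a Lipschitz gradient. It converges globally and Q-super-linearly, and at most $p$ iterations of the whole run fail to decrease the objective, where $p\le n$ is the number of negative eigenvalues of $G_0-\nabla^2f(x_0)$. No convergent deterministic first-order method can guarantee fewer uphill steps. For smooth problems and $G_0=LI$, the exact dependence of the iteration count on the condition number $\varkappa$ is $\log\log\varkappa$. With a second SR1 update per iteration, we obtain a global non-asymptotic rate of order $(C/N)^N$ on composite problems that depends neither on $G_0$ nor on $\varkappa$.

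## 1 Introduction

A quasi-Newton method is initialized with a point $x_0$ and a metric $G_0$. Wang, Fadili and Ochs [1] made the SR1 method global with respect to the point, with no line search or trust region. They minimize $F=g+f$ on $\mathbb R^n$, where $g$ is convex and $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient and $L_H$-Lipschitz Hessian. Their method, Cubic SR1 PQN, produces subgradients with

$$\|F'(x_N)\|\le\Big(\frac{n(\varkappa+2\Lambda)}{N^{1/2}}\Big)^{N/2}\|F'(x_0)\|,\qquad \varkappa:=\frac L\mu,\quad \Lambda:=\frac{L_H}{\mu}\sqrt{\frac{2(F(x_0)-\inf F)}{\mu}}.\tag{1}$$

The metric, however, is prescribed. The method starts from $G_0=LI$, and its correction step keeps the metric above the Hessian. This ordering is what makes the SR1 denominators positive and the steps decrease $F$. It also brings $L$ into the algorithm and into the rate. We therefore ask:

> *Is the regularized SR1 method also global with respect to its initial metric, and what does a wrong metric cost?*

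The answer has three parts.

1. **A metric that is too small in $p$ directions costs at most $p$ uphill steps** over the infinite run, however large the error is. Convergence remains Q-super-linear (Theorem 3.1). The number $p$ is optimal among all deterministic first-order methods (Theorem 3.2).
2. **A metric that is too large costs a doubly logarithmic number of iterations.** The bound (1) needs order $\varkappa^2$ iterations to become informative. For the same algorithm on smooth problems, the true order is $\log\log\varkappa$ (Theorem 3.3).
3. **One more SR1 update per iteration removes $G_0$ and $\varkappa$ from the rate**, also for non-smooth $g$ (Theorem 3.4).

| Scheme | Initial metric | Region | Growth of the initial phase in $\varkappa$ |
|---|---|---|---|
| Corrected SR1 [3] | $LI$ | local | $\log\varkappa$ |
| Cubic SR1 PQN [1] | $LI$ | global | $\varkappa^2$ |
| BFGS with optimal pairs [13] | between $\mu I$ and $LI$ | global | $\tilde O(\varkappa)$ |
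| Rolling finite differences [14] | not used | global | $\log\varkappa$ |
| Cubic SR1 PQN, $g\equiv0$ (Theorem 3.3) | $LI$ | global | $\log\log\varkappa$, sharp |
| Algorithm 2 (Theorem 3.4) | any symmetric matrix | global | none |

*Table 1: Dependence of explicit super-linear guarantees on the condition number, with the other parameters fixed.*

The analysis replaces the ordering of matrices by their inertia. The correction of [1] never creates a negative eigenvalue of the error matrix, and each SR1 update with a negative denominator removes one. For the uniform rate, we combine this count with the trace in a potential that lies between $0$ and $n\pi$ for every symmetric matrix.

## 2 Related Works

**SR1 methods.** The classical theory allows a general initial matrix but imposes conditions on the run. Conn, Gould and Toint [6] assume uniformly linearly independent steps and denominators that are not too small. Byrd, Khalfan and Schnabel [7] drop the independence and obtain $(n+1)$-step super-linear convergence in a trust region, assuming bounded metrics. Spellucci [8] proves Q-super-linear convergence for a modified update. The explicit rates in [3, 1, 2] build on the correction strategy of Rodomanov and Nesterov [4] and start above the Hessian. *We make no assumption on the initial metric, the steps or the denominators.*

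**Dependence on the initial metric.** Powell [9] studied badly scaled initial matrices on two-dimensional quadratics, where the cost is logarithmic in the scale for BFGS and roughly linear for DFP. Explicit BFGS rates depend on the condition number or on a divergence between $G_0$ and the Hessian [5, 10, 11, 12]. Kumada, Marumo and Takeda [13] reach the super-linear regime after $\tilde O(n+\varkappa)$ iterations, and converge doubly exponentially given exact extreme eigenpairs. Mokhtari and Patitucci [14] refresh the Hessian column by column and reach this regime after $O(n\log\varkappa)$ iterations.

Cubic Newton methods [15] with lazy finite-difference Hessians [17, 18] do not involve $L$, because they discard the metric and rebuild it from $n$ gradients. We claim no better oracle complexity than these methods or cutting planes. *To our knowledge, Theorems 3.3 and 3.4 give the first global rates for secant updates from a generic initial metric whose dependence on $\varkappa$ is sub-logarithmic or absent.*

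**Potential functions and update directions.** Lemma 4.1 is a case of Haynsworth's inertia formula [21]. Section 4.3 uses a truncated form of the log-determinant potential of [5, 3]. The potential in Section 4.4 extends the trace potential of [1]. Its decrease is the phase of a perturbation determinant, as in Krein's theory of the spectral shift [22]. Updates along the residual occur in the adjoint Broyden method [19], and two updates per iteration occur in [20]. Enlarging the cubic coefficient by a factor of order $n$ comes from [17].

## 3 Problem Setup and Main Results

### 3.1 Notation

Norms are Euclidean or spectral, and $\log$ is the natural logarithm. For a symmetric matrix $R$, let $\operatorname{ind}R$ be its number of negative eigenvalues. If $u^\top Ru\ne0$, we write

$$R/u:=R-\frac{Ruu^\top R}{u^\top Ru}.$$

### 3.2 Problem setup

We minimize $F=g+f$ on $\mathbb R^n$ under the following assumption.

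**Assumption 1.** The function $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, lower semi-continuous and convex. The function $f:\mathbb R^n\to\mathbb R$ is $\mu$-strongly convex and has an $L_H$-Lipschitz Hessian, with $\mu,L_H>0$.

The gradient of $f$ need not be Lipschitz, and the algorithms use only $L_H$. Let $x_*$ be the minimizer and $F_*=F(x_*)$. We set

$$d(x):=\sqrt{2(F(x)-F_*)/\mu}\ \ge\ \|x-x_*\|,\qquad d_k:=d(x_k),$$

so that $\Lambda=L_Hd_0/\mu$. The initial data are any $x_0\in\operatorname{dom}g$ and any symmetric $G_0$, and

$$p:=\operatorname{ind}\big(G_0-\nabla^2f(x_0)\big)\le n.$$

### 3.3 Algorithms and main results

Both algorithms use the corrected SR1 update of [1]. Given a symmetric $B$, a point $x$ and a vector $u$ of length $r>0$, put

$$\tilde G=B+L_HrI,\qquad w=\tilde Gu-\big(\nabla f(x+u)-\nabla f(x)\big),\qquad c=u^\top w,\tag{2}$$

$$\mathcal U(B,x,u):=\tilde G-\frac{ww^\top}{c}+L_HrI.$$

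We call the update a *miss* if $c\le0$. If $c=0$, we first recompute $w$ and $c$ with $\tilde G=B+\frac12L_HrI$, which makes $c$ negative. No update is skipped or damped. The cubic model with coefficient $K$ is

$$m_{k,K}(u):=g(x_k+u)+\langle\nabla f(x_k),u\rangle+\tfrac12u^\top B_ku+\tfrac K3\|u\|^3 .$$

> **Algorithm 1** (Cubic SR1 PQN from an arbitrary metric). Set $B_0=G_0$. For $k=0,1,\dots$:
>
> 1. If $g\equiv0$ or $B_k\succeq0$, let $u_k$ be a global minimizer of $m_{k,L_H}$. Stop if $u_k=0$, and otherwise set $x_{k+1}=x_k+u_k$.
> 2. If neither holds, take any $u_k\neq0$ with $u_k^\top B_ku_k+L_H\|u_k\|^3\le0$ and set $x_{k+1}=x_k$.
> 3. Set $B_{k+1}=\mathcal U(B_k,x_k,u_k)$.

We write $r_k,\tilde G_k,w_k,c_k$ for the quantities (2) at $(B_k,x_k,u_k)$. When $\nabla^2f\preceq LI=G_0$, this is exactly Algorithm 1 of [1], with $B_k=G_k+L_Hr_{k-1}I$ in their notation. Step 2 only serves to avoid non-convex composite subproblems. A short eigenvector for a negative eigenvalue of $B_k$ is a valid choice there.

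**Theorem 3.1 (Arbitrary initial metric).** *For any $x_0$ and $G_0$, all but at most $p$ iterations of Algorithm 1 satisfy*

$$F(x_{k+1})\le F(x_k)-\tfrac\mu2r_k^2<F(x_k).$$

*Moreover, either some iterate equals $x_*$, or*

$$\sum_{k\ge0}\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}<\infty .$$

*Proof.* See Section 4.2.

**Remark.** Let $f=f_0+\frac s2\|Ax-b\|^2$ with $\nabla^2f_0\preceq G_0$. Then $p\le\operatorname{rank}A$, whatever the dimension and the penalty $s$.

The bound $p$ is optimal even on quadratics. A *deterministic first-order method* queries points $z_0=x_0,z_1,\dots$, each determined by the values and gradients of $f$ at the earlier ones. It *converges* on $f$ if $\inf_kf(z_k)=\min f$.

**Theorem 3.2 (Optimality).** *Fix $x_0$, $G_0\succ0$ and $p\le n$. Let $\mathcal Q_p$ be the class of quadratics with Hessian $G_0+D$, where $D\succeq0$ has rank at most $p$. If a deterministic first-order method converges on all of $\mathcal Q_p$, then on some $f\in\mathcal Q_p$ at least $p$ of its queries satisfy $f(z_k)>\max_{j<k}f(z_j)$.*

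*Proof.* See Section 5.1.

For $g\equiv0$, the queries of Algorithm 1 are its iterates, so it attains this bound exactly. We turn to a metric that is too large.

**Theorem 3.3 (The cost of a large metric).** *Let $g\equiv0$.*

1. *Suppose that $\nabla^2f(x_0)\preceq G_0\preceq LI$, and let $\varkappa=L/\mu$ and $\varepsilon\in(0,1)$. Then Algorithm 1 satisfies $F(x_N)-F_*\le\varepsilon(F(x_0)-F_*)$ whenever*
$$N\ge1400\,n^2\log_2\log(3\varkappa/\varepsilon)+\operatorname{poly}(n,\Lambda),$$
*where the polynomial is universal.*
2. *For every sufficiently large $L$ there is an instance with $L$-Lipschitz gradient, $n=3$, $\mu=L_H=1$, $\Lambda=\sqrt3$ and $G_0=LI$, on which $F(x_N)-F_*\ge\frac1{20}(F(x_0)-F_*)$ for all $N\le\frac14\log_2\log L$.*

*Proof.* See Sections 4.3 and 5.2.

Thus Algorithm 1 has no rate that is uniform in $G_0$. A very large eigenvalue of the metric keeps the steps almost orthogonal to its eigenvector, so the updates barely change it. The residual $w_k$ amplifies exactly this component, which suggests a second update along $w_k$.

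> **Algorithm 2** (Cubic SR1 PQN with a residual update). Set $B_0=G_0$ and choose any $h_0>0$. For $k=0,1,\dots$:
>
> 1. If $B_k\succeq0$, let $u_k$ minimize $m_{k,(n+1)L_H}$, and stop if $u_k=0$. If $B_k\not\succeq0$, choose $u_k$ as in Step 2 of Algorithm 1. Compute $r_k,w_k,c_k$ by (2).
> 2. If $c_k>0$, **accept**: set $x_{k+1}=x_k+u_k$, $h_{k+1}=r_k/n$ and
> $$B_{k+1}=\mathcal U\big(\mathcal U(B_k,x_k,u_k),\ x_{k+1},\ r_kw_k/\|w_k\|\big).$$
> 3. If $c_k\le0$, **reject**: set $x_{k+1}=x_k$, $h_{k+1}=h_k$ and
> $$B_{k+1}=\mathcal U\big(B_k,x_k,\min\{1,h_k/r_k\}\,u_k\big).$$

An iteration uses at most two new gradients, one convex subproblem and no value of $f$.

**Theorem 3.4 (A rate independent of the metric).** *For any $x_0$, $G_0$ and $h_0$, Algorithm 2 rejects at most $p$ steps, and $F(x_k)$ is non-increasing. Let $m\ge1$ and $N=13n+m$. Unless the algorithm has stopped at $x_*$,*

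$$F(x_N)-F_*\le\Big(1+\frac mC\Big)^{-2m}\big(F(x_0)-F_*\big),\qquad \min_{k\le N}\operatorname{dist}(0,\partial F(x_k))\le\Big(\frac Cm\Big)^m\mu d_0,$$

*where $C:=2600\,n\,(\Lambda+n^{1/3}\Lambda^{2/3})$.*

**Corollary 3.5.** *For $\varepsilon\in(0,1)$, Algorithm 2 reaches $d_N\le\varepsilon\mu/L_H$ after*

$$O\Big(\sqrt{n\Lambda}+n\log(2n)+\frac{n}{\log(n+1)}\log\log\frac3\varepsilon\Big)$$

*iterations, with an absolute constant.*

*Proofs.* See Section 4.4.

**Remark.** The bound (1) guarantees progress only after $n^2(\varkappa+2\Lambda)^2$ iterations. Theorem 3.4 halves $d_0$ within $O(n+\sqrt{n\Lambda})$ iterations, from any metric and even when $\varkappa=\infty$. We have not optimized the constants.

## 4 Convergence Analysis

### 4.1 Preliminaries

**Lemma 4.1.** *Let $R$ be symmetric and $c=u^\top Ru\ne0$. Then $(R/u)u=0$. Moreover, $\operatorname{ind}(R/u)$ equals $\operatorname{ind}R$ if $c>0$, and $\operatorname{ind}R-1$ if $c<0$.*

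*Proof.* The first claim is immediate. Every vector is uniquely $su+z$ with $z\perp Ru$. On it, the quadratic form of $R$ equals $cs^2+z^\top Rz$, and that of $R/u$ equals $z^\top Rz$. Sylvester's law of inertia gives the result. ∎

The next lemma describes the effect of an update on the error of the metric.

**Lemma 4.2.** *Let $x_+\in\{x,x+u\}$, and set*

$$E=B-\nabla^2f(x),\qquad E_+=\mathcal U(B,x,u)-\nabla^2f(x_+).$$

*Let $J=\int_0^1\nabla^2f(x+su)\,ds$ and $R=\tilde G-J$, with the matrix $\tilde G$ that the update finally uses. Then $w=Ru$, $c=u^\top Ru$, and*

$$R=E+P,\qquad E_+=R/u+P',\qquad 0\preceq P,P'\preceq\tfrac32L_HrI.\tag{3}$$

*Consequently, a run of either algorithm contains at most $p$ misses.*

*Proof.* We have $Ju=\nabla f(x+u)-\nabla f(x)$, which gives $w$ and $c$. The matrix $J$ is within $\frac12L_Hr$ of both $\nabla^2f(x)$ and $\nabla^2f(x+u)$. Hence (3) holds with

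$$P=(\tilde G-B)+\nabla^2f(x)-J,\qquad P'=L_HrI+J-\nabla^2f(x_+).$$

Adding a positive semi-definite matrix cannot increase the index. By Lemma 4.1, $\operatorname{ind}E_+\le\operatorname{ind}E$, with strict inequality at a miss. The index starts at $p$ and is never negative. ∎

We also need to convert subgradient information into progress.

**Lemma 4.3.** *Let $x\in\operatorname{dom}g$, $q\in\partial F(x+u)$ and $a:=-q^\top u>0$. Put $\tau=\|q\|^2/a$ and $\ell=a/\|q\|$, so that $\ell\le\|u\|$ and $a=\tau\ell^2$. Then*

$$F(x)-F(x+u)\ge a+\tfrac\mu2\|u\|^2,\qquad \mu\,d(x+u)\le\|q\|=\tau\ell,\qquad d(x)-d(x+u)\ge\ell .$$

*In particular, $d(x)\ge(1+\mu/\tau)\,d(x+u)$.*

*Proof.* The first two inequalities are standard consequences of strong convexity. Together they give

$$d(x)^2\ge d(x+u)^2+2\ell\|q\|/\mu+\ell^2\ge(d(x+u)+\ell)^2 .\qquad∎$$

Whenever $c_k>0$, we write $t_k:=\|w_k\|^2/c_k$. This is the amount by which the SR1 update lowers the trace.

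### 4.2 Convergence analysis of Algorithm 1

**Proof of Theorem 3.1.** If the algorithm stops, then $0\in\partial F(x_k)$. Step 2 always produces a miss, because $u_k^\top Ju_k>0$. An iteration without a miss therefore executes Step 1, whose optimality condition reads $-w_k\in\partial F(x_{k+1})$. Lemma 4.3 applies with $a=c_k$ and $\tau=t_k$. Together with Lemma 4.2, this proves the first claim.

Suppose that no iterate equals $x_*$, and let $k_0$ be larger than the index of every miss. For $k\ge k_0$ we have $\tilde G_k\succeq0$. This is clear if $B_k\succeq0$. If $g\equiv0$, it follows from [16, Theorem 3.1]: a global minimizer of $b^\top u+\frac12u^\top Bu+\frac K3\|u\|^3$ satisfies $B+K\|u\|I\succeq0$. Moreover,

$$\tilde G_{k+1}=\tilde G_k-\frac{w_kw_k^\top}{c_k}+L_H(r_k+r_{k+1})I.\tag{4}$$

Taking traces, as in [1], we obtain

$$\sum_{k=k_0}^{k_0+N-1}t_k\le\operatorname{tr}\tilde G_{k_0}+2nL_H\sum_{k=k_0}^{k_0+N}r_k.\tag{5}$$

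Descent gives $\sum r_k^2<\infty$, so the right-hand side is $O(\sqrt N)$. By Lemma 4.3 and the arithmetic–geometric mean inequality,

$$r_{k_0+N}\le d_{k_0+N}\le d_{k_0}\prod_{k=k_0}^{k_0+N-1}\frac{t_k}\mu\le d_{k_0}\big(O(N^{-1/2})\big)^N .$$

Hence $\sum r_k<\infty$, and (5) improves to $\sum_{k\ge k_0}t_k<\infty$. Finally, the errors $e_k=\|x_k-x_*\|$ satisfy

$$\mu e_{k+1}\le\|w_k\|\le t_kr_k\le t_k(e_k+e_{k+1}).$$

Thus $e_{k+1}/e_k\le2t_k/\mu$ for all large $k$. ∎

### 4.3 Dependence of Algorithm 1 on the condition number

Assume the hypotheses of Theorem 3.3(1) and $x_0\ne x_*$. Then $p=0$, so all $c_k$ are positive and $w_k=-\nabla f(x_{k+1})\neq0$. Let $J_k,R_k$ be as in Lemma 4.2, and put $S_k=R_k/u_k$. Then

$$R_k,S_k\succeq0,\qquad R_{k+1}=S_k+P_k,\qquad 0\preceq P_k\preceq\tfrac32L_H(r_k+r_{k+1})I.$$

**Normalization.** Put $\gamma=1+\Lambda$, $\Delta=f(x_0)-F_*$ and $H=\nabla^2f(x_*)/\gamma$. All iterates lie in the ball $\|x-x_*\|\le d_0$. There the Hessian is within $\Lambda\mu$ of $\nabla^2f(x_*)$, so $H\preceq\nabla^2f\preceq\gamma^2H$.

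In this subsection we express all vectors and matrices in the coordinates $H^{1/2}(x-x_*)/\sqrt\Delta$, and we replace $f$ by $(f-F_*)/\Delta$. Only $r_k$ keeps its original meaning. The relations $w_k=R_ku_k=\tilde G_{k+1}u_{k+1}$ and $S_k=R_k/u_k$ are preserved. Now $f(x_0)=1$, and $I\preceq\nabla^2f\preceq\gamma^2I$ on the image of the ball. Define

$$b_k:=u_k^\top\tilde G_ku_k\ge c_k+\|u_k\|^2,\qquad \Sigma:=\sum_k\sqrt{b_k}.$$

The sum $\Sigma$ is finite, because $\sum r_k<\infty$ and (4) then bounds $\tilde G_k$. We have

$$\sum_kb_k\le2\gamma^2,\qquad\|w_k\|^2\le2\gamma^4,\qquad\|P_k\|\le2\gamma^2\big(\sqrt{b_k}+\sqrt{b_{k+1}}\big),\qquad\|\tilde G_k\|\le\gamma\varkappa+2\gamma^2\Sigma.\tag{6}$$

The first bound follows from $f(x_k)-f(x_{k+1})\ge c_k+\frac12\|u_k\|^2\ge b_k/(2\gamma^2)$. The second follows from $\|\nabla f(x_k)\|\le\gamma^2\|x_k\|$ and $\|x_k\|^2\le2f(x_k)\le2$. For the last two, note that $\mu r_k^2\le\Delta b_k$ and $H^{-1}\preceq(\gamma/\mu)I$. The original matrix $L_Hr_kI$ therefore has norm at most $\gamma^2\sqrt{b_k}$ in the new coordinates.

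For $s>0$, define

$$\rho_k(s):=\frac{\det(R_k+sI)}{\det(S_k+sI)}=1+\frac{w_k^\top(S_k+sI)^{-1}w_k}{c_k}.$$

This quantity is at least $1$ and is non-increasing in $s$.

**Lemma 4.4.** *For $0<s\le T$ and $k\le l$,*

$$\sum_{j=k}^{l}\log\frac{\rho_j(s)}{\rho_j(T)}\le n\log\frac Ts+\frac ns\sum_{j=k}^{l-1}\|P_j\|,\tag{7}$$

$$b_{k+1}\le s^2\rho_k(s)^2\rho_{k+1}(s)\,b_k.\tag{8}$$

*Proof.* On $[0,\infty)$, the function $\varphi(\lambda)=\log\frac{\lambda+s}{\lambda+T}$ is $(1/s)$-Lipschitz with values in $[-\log(T/s),0]$. The $j$-th summand in (7) equals $\operatorname{tr}\varphi(R_j)-\operatorname{tr}\varphi(S_j)$. Weyl's inequality gives $\operatorname{tr}\varphi(R_{j+1})\le\operatorname{tr}\varphi(S_j)+n\|P_j\|/s$. Summation proves (7).

For (8), put $D_k=c_k+s\|u_k\|^2$. For every $v\neq0$,

$$w_k^\top(S_k+sI)^{-1}w_k\ge\frac{(w_k^\top v)^2}{v^\top(S_k+sI)v}.$$

Take first $v=u_k$, using $S_ku_k=0$. Take then $v=u_{k+1}$, using $S_k\preceq R_{k+1}$ and $w_k^\top u_{k+1}=b_{k+1}$. This yields

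$$\rho_k(s)\ge\frac{D_k}{s\|u_k\|^2}\ge\frac{D_k}{sb_k},\qquad \rho_k(s)\ge\frac{b_{k+1}^2}{D_kD_{k+1}}.$$

Multiply the second inequality by the first one at $k$ and at $k+1$. ∎

The sequence $b_k$ is not monotone. We show that it visits each doubly logarithmic scale only a bounded number of times. Put $W=96n$ and $\eta_0=(4\gamma^2W)^{-2}$.

**Lemma 4.5.** *For $0<\eta\le\eta_0$, the number of indices $k$ with $\eta^8<b_k\le\eta^4$ is at most*

$$1400\,n^2\Big(1+\frac{\gamma^2\Sigma}{\log(1/\eta)}\Big).$$

*Proof.* Let $T=\eta^{-13}$ and $\omega_j=\log(\rho_j(1)/\rho_j(T))\ge0$. By (6) and (7),

$$\sum_j\omega_j\le13n\log(1/\eta)+4n\gamma^2\Sigma.\tag{9}$$

Since $\tilde G_{j+1}\succeq S_j+I$, we have $b_{j+1}=w_j^\top\tilde G_{j+1}^{-1}w_j\le c_j(\rho_j(1)-1)$. Also, $c_j\rho_j(T)\le c_j+\|w_j\|^2/T\le c_j+\eta^{12}$. Therefore

$$b_{j+1}\le e^{\omega_j}(c_j+\eta^{12})-c_j.\tag{10}$$

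With $\hat b_j=\max\{b_j,\eta^{12}\}$, it follows that $\hat b_{j+1}\le(2e^{\omega_j}-1)\hat b_j\le e^{2\omega_j}\hat b_j$.

Let $k$ and $l\ge k+W+1$ be two of the indices to be counted. We claim that

$$\sum_{j=k}^{l-1}\omega_j\ge\log(1/\eta).\tag{11}$$

Suppose not. Then $\hat b_j\le\eta^{-2}\hat b_i$ for $k\le i\le j\le l$, and hence

$$\eta^{10}<b_j\le\eta^2\qquad(k\le j\le l).\tag{12}$$

If $c_j<\eta^{12}$ for some $k\le j<l$, then (10) gives $b_{j+1}\le2\eta^{11}$, contrary to (12). So $c_j\ge\eta^{12}$ and $\rho_j(T)\le2$ for these $j$.

Take $s=\sqrt\eta$. By (6) and (12), $\sum_{j=k}^{k+W-1}\|P_j\|\le4\gamma^2W\eta\le s$. Thus (7) gives

$$\prod_{j=k}^{k+W}\rho_j(s)\le2^{W+1}(eT/s)^n\le2^{W+1}\eta^{-14n}.$$

Multiplying (8) over $W$ consecutive indices and using $8^{W+1}\le\eta^{-W/2}$, we get

$$b_{k+W}\le\eta^{W}8^{W+1}\eta^{-42n}\,b_k\le\eta^{6n}b_k\le\eta^{10}.$$

This contradicts (12) and proves (11).

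Now list the indices to be counted and keep every $(W+1)$-th one. Consecutive kept indices satisfy (11) on disjoint intervals. By (9), the total count is at most $(W+1)\big(1+13n+4n\gamma^2\Sigma/\log(1/\eta)\big)$, which implies the stated bound. ∎

**Proof of Theorem 3.3(1).** With $\eta_i=\eta_0^{2^i}$, the intervals $(\eta_i^8,\eta_i^4]$ partition $(0,\eta_0^4]$. By (6), at most $2\gamma^2\eta_0^{-4}$ indices have $b_k>\eta_0^4$, and they contribute at most $2\gamma^2\eta_0^{-2}$ to $\Sigma$. Lemma 4.5 then gives

$$\Sigma\le2\gamma^2\eta_0^{-2}+2800\,n^2\eta_0^2(1+\gamma^2\Sigma)\le2\gamma^2\eta_0^{-2}+\tfrac12(1+\Sigma).$$

As $\Sigma$ is finite, $\Sigma\le5\gamma^2\eta_0^{-2}$, which is a polynomial in $n$ and $\Lambda$.

Let $\zeta=\varepsilon/(3\gamma^2(1+\Sigma)\varkappa)$. At most $1+\log_2\log(1/\zeta)$ of the intervals contain a number above $\zeta$, and $\sum_i1/\log(1/\eta_i)\le1$. The number of indices with $b_k>\zeta$ is therefore at most

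$$2\gamma^2\eta_0^{-4}+1400\,n^2\big(1+\log_2\log(1/\zeta)+\gamma^2\Sigma\big)\le1400\,n^2\log_2\log(3\varkappa/\varepsilon)+\operatorname{poly}(n,\Lambda).$$

Hence some $k\le N$ has $b_k\le\zeta$. By descent, strong convexity and (6),

$$f(x_N)\le f(x_k)\le\tfrac12\|\nabla f(x_k)\|^2\le\tfrac12\|\tilde G_k\|\,b_k\le\varepsilon.\qquad∎$$

### 4.4 Convergence analysis of Algorithm 2

We return to the original coordinates. For $M>0$ and symmetric $R$, define the potential

$$V_M(R):=\pi\operatorname{ind}R+\operatorname{tr}\arctan(R/M)\in[0,n\pi].$$

For $R\succeq0$, the limit of $MV_M(R)$ as $M\to\infty$ is $\operatorname{tr}R$. By Weyl's inequality,

$$V_M(R+P)\le V_M(R)+n\delta/M\qquad\text{if }0\preceq P\preceq\delta I.\tag{13}$$

Every SR1 update decreases this potential, whatever the sign and size of its denominator. By scaling, it suffices to treat $M=1$. Put $Z_R=R(I+iR)^{-1}$. For real $v$, write $v^\top Z_Rv=\alpha(v)-i\beta(v)$, where

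$$\alpha(v)=v^\top R(I+R^2)^{-1}v,\qquad\beta(v)=v^\top R^2(I+R^2)^{-1}v=\|Z_Rv\|^2.$$

**Lemma 4.6.** *Let $c=u^\top Ru\ne0$ and $\theta=V_1(R)-V_1(R/u)$. Then $\theta\in(0,\pi)$, and*

$$\cot\theta=\frac{\alpha(u)}{\beta(u)},\qquad\frac{\|Z_Ru\|}{\|u\|}\le\sin\theta=\|Z_{R/u}-Z_R\|.$$

*Proof.* Write $S=R/u$, $w=Ru$, $\alpha=\alpha(u)$ and $\beta=\beta(u)>0$. The eigenvalues of $R$ and $S$ interlace. Hence $\operatorname{tr}\arctan R-\operatorname{tr}\arctan S$ lies in $[0,\pi]$ if $c>0$, and in $[-\pi,0]$ if $c<0$. By Lemma 4.1, $\theta\in[0,\pi]$ in both cases. The matrix determinant lemma gives

$$\frac{\det(I+iS)}{\det(I+iR)}=1-\frac ic\,w^\top(I+iR)^{-1}w=\frac{u^\top Z_Ru}{c}=\frac{\alpha-i\beta}{c}.$$

Now $V_1(R)$ is an argument of $(-1)^{\operatorname{ind}R}\det(I+iR)$, and $(-1)^{\operatorname{ind}R-\operatorname{ind}S}$ is the sign of $c$. Thus $-\theta$ is an argument of $\alpha-i\beta$. This proves $\theta\in(0,\pi)$ and the formula for $\cot\theta$. Since $|\alpha-i\beta|\le\|u\|\sqrt\beta$, it also gives

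$$\sin\theta=\frac{\beta}{|\alpha-i\beta|}\ge\frac{\sqrt\beta}{\|u\|}.$$

Finally, $Z_R=i(I+iR)^{-1}-iI$. The Sherman–Morrison formula yields

$$Z_S-Z_R=-\frac{(Z_Ru)(Z_Ru)^\top}{\alpha-i\beta},$$

whose norm is $\beta/|\alpha-i\beta|$. ∎

The angle $\theta$ can be tiny although the trace decreases by a large amount. The residual update rules this out.

**Lemma 4.7.** *Let $c=u^\top Ru>0$, $w=Ru$ and $t=\|w\|^2/c$. Let $R'$ be symmetric with $\|R'-R/u\|\le\delta$ and $w^\top R'w\ne0$. Put*

$$\theta=V_M(R)-V_M(R/u),\qquad\theta'=V_M(R')-V_M(R'/w).$$

*Then $\theta+\theta'+\delta/M\ge\frac13\min\{1,t/M\}$.*

*Proof.* Let $M=1$, and assume that $\theta+\theta'+\delta<\frac13$. The resolvents $(I+iR)^{-1}$ have norm at most $1$, so $\|Z_{R'}-Z_{R/u}\|\le\delta$. By Lemma 4.6,

$$s:=\frac{\|Z_Rw\|}{\|w\|}\le\frac{\|Z_{R'}w\|}{\|w\|}+\delta+\sin\theta\le\theta'+\delta+\theta<\frac13 .$$

Since $w=Ru$, the forms $\alpha,\beta$ of $R$ satisfy

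$$\alpha(u)+\alpha(w)=c,\qquad\beta(u)+\beta(w)=\|w\|^2.$$

Moreover, $\beta(w)=s^2\|w\|^2$ and $|\alpha(w)|\le s\|w\|^2$. Hence $(1-s^2)\cot\theta\le1/t+s$. Using $\theta\cot\theta\ge\cos\theta\ge\frac12$, we conclude that

$$\frac\theta t\ge(1-s^2)\,\theta\cot\theta-s\theta\ge\frac89\cdot\frac12-\frac19=\frac13.\qquad∎$$

**Proof of Theorem 3.4.**

*Rejected steps.* Let $c(v)$ be the denominator (2) for a vector $v$ at $(B_k,x_k)$, and let $0<s\le1$. The averaged Hessians along $u_k$ and $su_k$ differ by at most $\frac12(1-s)L_Hr_k$. Therefore

$$s^{-2}c(su_k)\le c(u_k)-\tfrac12(1-s)L_Hr_k^3 .$$

So the update in a rejected iteration is a miss. By Lemma 4.2, there are at most $p\le n$ rejections.

*Accepted steps.* Let $\mathcal A$ be the set of accepted iterations $k<N$, and put $\sigma=\sum_{k\in\mathcal A}r_k>0$. An accepted $u_k$ minimizes the model, since the other choice in Step 1 has $c_k<0$. Its optimality condition gives

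$$q_k:=-w_k-nL_Hr_ku_k\in\partial F(x_{k+1}).$$

Lemma 4.3 applies, and shows in particular that $F$ decreases. Denote its quantities by $a_k,\tau_k,\ell_k$. By the Cauchy–Schwarz inequality,

$$a_k=c_k+nL_Hr_k^3,\qquad\tau_k\le t_k+nL_Hr_k.\tag{14}$$

*A trace bound without $G_0$.* Consider all updates from the first accepted iteration through iteration $N-1$. Their vectors have total length at most $3\sigma$: accepted iterations contribute $2\sigma$, and each of the at most $n$ rejections contributes at most $\sigma/n$. By (3) and (13), the corrections raise the potential of the error matrix by at most $9nL_H\sigma/M$ in total. The decreases caused by the SR1 steps are positive, and their sum is therefore at most $n\pi+9nL_H\sigma/M$.

By (3), the two updates of an accepted iteration satisfy the hypotheses of Lemma 4.7 with $\delta=3L_Hr_k$. Hence, for every $M>0$,

$$\frac13\sum_{k\in\mathcal A}\min\{1,t_k/M\}\le n\pi+\frac{12nL_H\sigma}{M}.$$

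The algorithm does not depend on $M$, so we may choose $M=15L_H\sigma$. The right-hand side is then below $4n$. Let $\mathcal G=\{k\in\mathcal A:t_k\le M\}$. Using (14), we obtain

$$|\mathcal A\setminus\mathcal G|\le12n,\qquad\sum_{k\in\mathcal G}\tau_k\le12nM+nL_H\sigma=181\,nL_H\sigma.\tag{15}$$

In particular, $|\mathcal G|\ge N-13n=m$.

*Length of the path.* By Lemma 4.3 and (14),

$$nL_Hr_k^3\le a_k=\tau_k\ell_k^2,\qquad\sum_{\mathcal A}\ell_k\le d_0,\qquad\sum_{\mathcal A}a_k\le\tfrac\mu2d_0^2.$$

Hölder's and Young's inequalities and (15) give

$$\sum_{\mathcal G}r_k\le(181\sigma)^{1/3}d_0^{2/3}\le\frac\sigma3+\frac23\sqrt{181}\,d_0,\qquad\sum_{\mathcal A\setminus\mathcal G}r_k\le(12n)^{2/3}\Big(\frac{\mu d_0^2}{2nL_H}\Big)^{1/3}.$$

Adding these bounds and solving for $\sigma$ yields $L_H\sigma/\mu\le14(\Lambda+n^{1/3}\Lambda^{2/3})$. By (15), $\sum_{\mathcal G}\tau_k\le\mu C$.

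*The rate.* Choose $\mathcal G'\subset\mathcal G$ with $m$ elements. The function $s\mapsto\log(1+1/s)$ is convex and decreasing, so Lemma 4.3 and Jensen's inequality give

$$d_N\le d_0\prod_{k\in\mathcal G'}(1+\mu/\tau_k)^{-1}\le(1+m/C)^{-m}d_0 .$$

For the largest $k\in\mathcal G'$, we also have

$$\|q_k\|=\tau_k\ell_k\le\tau_kd_k\le\mu d_0\prod_{j\in\mathcal G'}\frac{\tau_j}\mu\le\mu d_0\Big(\frac Cm\Big)^m.\qquad∎$$

**Proof of Corollary 3.5.** Every state $(x_k,B_k,h_k)$ is an admissible initialization. Theorem 3.4 therefore applies from any iteration, with $\Lambda_k=L_Hd_k/\mu$ in place of $\Lambda$.

Since $(1+m/C)^m\ge1+m^2/C$, the value $\Lambda_k$ is halved within $O(n+\sqrt{n\Lambda_k})$ iterations. It thus falls below $10^{-10}/n$ within $O(\sqrt{n\Lambda}+n\log(2n))$ iterations. From then on, $m=3n$ gives $C/m\le\Lambda_k^{1/3}$. Hence $\Lambda_{k+16n}\le\Lambda_k^{n+1}$, which yields the last term. ∎

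## 5 Lower Bounds

### 5.1 Uphill steps of first-order methods

**Proof of Theorem 3.2.** Assume that $x_0=0$, and fix $b\neq0$. Call a query *uphill* if its value exceeds all earlier ones. For $j=0,\dots,p$ we construct $f_j(x)=\frac12x^\top A_jx-b^\top x$ in $\mathcal Q_j$ and an index $k_j$ with two properties:

- The queries $z_0,\dots,z_{k_j}$ on $f_j$ span a subspace $X_j$ of dimension $j$, and at least $j$ of them are uphill.
- If $j<n$, the minimizer $y_j=A_j^{-1}b$ is not in $X_j$.

Start with $A_0=G_0$ and $k_0=0$. Let $j<p$. The method converges on $f_j$ and $y_j\notin X_j$, so there is a first query $z=z_{k_{j+1}}$ outside $X_j$. Put $X_{j+1}=X_j+\mathbb Rz$.

Choose $v\in X_j^\perp$ such that $v^\top z\ne0$ and, if $j+1<n$, also $A_j^{-1}v\notin X_{j+1}$. This is possible because each condition excludes only a proper subspace of $X_j^\perp$. Indeed, every non-zero $v\perp X_{j+1}$ satisfies the second condition, since $v^\top A_j^{-1}v>0$.

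Set $A_{j+1}=A_j+svv^\top$ with $s>0$. Values and gradients on $X_j$ do not change, so the method makes the same queries up to and including $z$. For large $s$, the query $z$ is uphill. The new minimizer is

$$y_{j+1}=y_j-\frac{s\,v^\top y_j}{1+s\,v^\top A_j^{-1}v}\,A_j^{-1}v .$$

Let $j+1<n$. If $v^\top y_j\ne0$, then $y_{j+1}\in X_{j+1}$ for at most one $s$, which we avoid. If $v^\top y_j=0$, then $y_{j+1}=y_j\notin X_{j+1}$, because $X_{j+1}\cap v^\perp=X_j$. This completes the induction, and $f_p$ is the required function. ∎

### 5.2 A doubly logarithmic delay

**Proof of Theorem 3.3(2).** For $L\ge3$, take

$$f(\xi)=\tfrac12\xi_1^2+\xi_2^2+\tfrac{L-1}2\xi_3^2+1-\cos\xi_3,\qquad x_0=(1,1,0).$$

This instance has the stated constants, $F_*=0$ and $f(x_0)=\frac32$. The iterates stay in the plane $\xi_3=0$, and the metrics stay block diagonal. We work in this plane, where the Hessian is $A=\operatorname{diag}(1,2)$. All constants below are absolute.

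By descent, $\|x_k\|$, $r_k$ and $\|w_k\|$ are $O(1)$. Since $B_k\succeq A$, we have $c_k\ge r_k^3$. By (4), $\tilde G_{k+1}u_k=(A+(r_k+r_{k+1})I)u_k$. Together with $\tilde G_{k+1}u_{k+1}=w_k$, the Cauchy–Schwarz inequality gives

$$c_k^2=(u_{k+1}^\top\tilde G_{k+1}u_k)^2\le(u_{k+1}^\top w_k)(u_k^\top\tilde G_{k+1}u_k)=O(r_{k+1}r_k^2).$$

Hence $r_{k+1}\ge a(c_k/r_k)^2\ge ar_k^4$ for some constant $a\in(0,1)$. The first step is $u_0=-(1,2)/(L+r_0)$, so $c_0/r_0\ge(L-2)r_0\ge1$ for large $L$. Thus $r_1\ge a$, and by induction

$$r_k\ge a^{(4^k-1)/3},\qquad t_k=O(r_k^{-3})=O(a^{-4^k})\qquad(k\ge1).$$

Let $N\le\frac14\log_2\log L$, so that $4^N\le\sqrt{\log L}$. Then $\sum_{k=1}^Nt_k=O(\sqrt L)$. Let $\Pi$ be the orthogonal projection onto $u_0^\perp$. From $R_0=LI+O(1)$ we get $w_0w_0^\top/c_0=L(I-\Pi)+O(1)$. By (4),

$$\tilde G_k=L\Pi+O(\sqrt L)\qquad(1\le k\le N).$$

As $\tilde G_ku_k=-\nabla f(x_k)=O(1)$, it follows that $\|\Pi u_k\|=O(L^{-1/2})$. Therefore $\Pi x_N=\Pi x_0+o(1)$ as $L\to\infty$. Since $\|\Pi x_0\|^2=\frac15$, for large $L$ we obtain

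$$f(x_N)\ge\tfrac12\|\Pi x_N\|^2=\tfrac1{10}-o(1)\ge\tfrac1{20}f(x_0).\qquad∎$$

## 6 Conclusion

The correction step of Cubic SR1 PQN was introduced to keep the metric above the Hessian. It also makes the inertia of the error monotone, and this suffices for global super-linear convergence from any metric with the least possible number of uphill steps. A large metric delays the method by order $\log\log\varkappa$ iterations, and a residual update removes this dependence.

Our results are stated in exact arithmetic, and Theorem 3.2 concerns deterministic methods. Theorem 3.3 is sharp in $\varkappa$ for fixed $n$ and $\Lambda$. We do not know the correct power of $n$ in it, nor whether it extends to non-smooth $g$.
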